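# Doubly Logarithmic Lookahead Matches a Perfect Player with Fewer Moves When Successors Are Conditionally I.I.D.

Claude

*Autonomous unpublished manuscript*

## Abstract

Russell's analysis of fine-grained search control assumes that the successors of a position are drawn independently from a distribution specific to that position. This paper derives from that assumption a guarantee for the play of an entire game. Consider games of $D$ rounds with bounded branching and payoffs in $[0,1]$, in which each decision node has at least two successors, i.i.d. given its visible description. The distributions are otherwise arbitrary, and chance moves are allowed. The benchmark is a perfect player who may use only $k$ of the $n$ moves at each of her turns, where $2\le k<n$.

Given an evaluation function that describes the benchmark's value distributions to a fixed accuracy, a randomized player looking $O(\log\log D)$ rounds ahead comes within any fixed $\varepsilon$ of the benchmark's expected payoff. This holds against an opponent who sees the whole tree. The player generates $(\log D)^{O(1)}$ nodes per move. For a deterministic player, lookahead $O(\log D)$ suffices. Both orders of lookahead are optimal for this class of games, and no method of search control can manage with $o(\log D)$ nodes per move in all of them.

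## 1 Introduction

Russell and Wefald [1989] proposed that a game-playing program should choose its computations by their expected value. Russell [1990] refined the unit of computation to a single successor. He assumed that successors are drawn independently from a node-specific distribution $q$, valued a node after seeing $k$ of its $n$ successors, and replaced min and max by other monotone backing-up functions. His Othello program searched far less than alpha-beta. He expected satisficing to matter still more in larger games, and the method to extend to games with dice.

That work leaves open how much computation is enough to play well. The classical results are discouraging. Solving a uniform tree with i.i.d. win/loss leaves exactly takes exponential time [Pearl, 1980; Tarsi, 1983], and deeper search can give worse decisions [Nau, 1982].

Positive results have been more limited in scope. Karp and Pearl [1983] find nearly optimal paths quickly, but without an opponent. Devroye and Kamoun [1996], Martin and Stasiński [2020], and Angel, Ray and Spinka [2026] study the root value for particular families of distributions. Delattre and Fournier [2019] work under a general independence assumption and obtain a search rule that is optimal one step at a time, though not globally. Sampling at chance nodes leaves a cost exponential in the depth [Lanctot et al., 2013]. Closest in spirit are conspiracy numbers [McAllester, 1988] and leaf-disjoint strategies [Doerr and Lorenz, 2006], which show that redundancy in a given search tree protects its root from evaluation errors. They do not show that a player can preserve such redundancy for a whole game.

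Two things make a whole game difficult. First, an opponent who sees the tree can choose among exponentially many lines, and so can steer towards very rare errors. Second, a player can be almost certain that a winning strategy exists and still be unable to find it.

In this paper I show that both difficulties can be overcome, for arbitrary $q$, if the player is compared with a perfect player who has fewer successors to choose from. With $k=n-1$, one more successor at each turn makes up for all search beyond depth $O(\log\log D)$. The steps are these:

1. Define the benchmark and state the guarantee (section 2).
2. Construct a backing-up rule under which deepening a search of depth $\ell$ brings appreciably bad news with probability doubly exponentially small in $\ell$ (section 3).
3. Turn this estimate into deterministic and randomized strategies (sections 4 and 5).
4. Prove lower bounds, and examine the role of the benchmark and the assumptions (section 6).

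Several ingredients are borrowed. Comparing a simple procedure that has one extra option with an optimal procedure that lacks it follows Bulow and Klemperer [1996]. Backing up distributions is due to Palay [1985] and Baum and Smith [1997]. Section 4.3 isolates rare faults in the manner familiar from reliable computation [Gács, 1986].

## 2 The value of a game with fewer successors

**Games.** A game has rounds $0,\dots,D-1$. Each round consists of a max node, a chance node, a min node and another chance node, whose successors are max nodes of the next round. The max nodes of round $D$ are leaves, with payoffs in $[0,1]$. No node has more than $b$ successors. A chance node may have just one successor, so games without chance are included.

Each node has a *type*, which is seen when the node is generated. The type determines the node's layer and number of successors, its outcome probabilities if it is a chance node, and its payoff if it is a leaf. Types lie in any standard Borel space, all functions of them are measurable, and the type of the root is fixed. I assume the following.

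- **(A1)** Given all types down to some layer, the types in the next layer are independent. The law of each is determined by its parent's type and its position among its siblings.
- **(A2)** Every nonterminal max or min node has at least two successors. Their types have a common law $q$, which may depend arbitrarily on the type of the node.

The class contains trees with i.i.d. leaves and trees whose payoffs are functions of sums of i.i.d. edge scores. It also allows $q$ to vary with depth and history. A game that ends early can be padded with nodes of constant value.

A strategy for Max has *lookahead $L$* if her move in round $i$ depends only on the play so far, her coin tosses, and the types down to the max nodes of round $i+L$. An *opponent* may use the entire tree, Max's algorithm and all her past coin tosses. He does not know future tosses or the outcomes of future chance moves. Expected payoffs are taken over the tree and the play.

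**The benchmark.** A *handicap* leaves Max only $K_v$ of the $n_v$ successors of each max node $v$. Here $K_v\in\{1,\dots,n_v\}$ is drawn independently, from a law determined by the type of $v$. For some $\kappa<1$ I require

$$\mathbb E K_v\le\kappa n_v,\qquad \Pr(K_v=1)\le\frac1{24b^3}.\tag{1}$$

The retained successors form a uniformly random subset of size $K_v$. By (A2), they could equally be the first $K_v$. The main example is $n_v=n$ and $K_v=k$, with $2\le k<n$ and $\kappa=k/n$. Another is the loss of a single move with some small probability.

Let $U$ be the expectiminimax value of the handicapped game. It is what Max can secure when she knows the whole tree and all the deletions.

**Evaluations.** By a *distribution* I mean the cumulative distribution function, on $\mathbb R$, of a variable with values in $[0,1]$. Thus larger functions are worse for Max. An *evaluation* assigns to each max node $v$ a distribution $H_v$ determined by its type. At a leaf it is the point mass at the payoff.

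For nonterminal $v$, generate one round below $v$ and give each max node $w$ at the bottom an independent draw from $H_w$. Back these numbers up, applying the handicap at $v$. Let $\bar H_v$ be the distribution of the result, given only the type of $v$. Call $H$ *$\delta$-consistent* if

$$\bar H_v(t)\le H_v(t)+\delta\quad\text{for all nonterminal }v\text{ and all }t.$$

Let $F_v$ be the distribution of the handicapped value of $v$, given its type. Then $\bar F_v=F_v$, and the mean of $F_{\rm root}$ is $\mathbb E U$.

**Theorem 1.** *Consider a game satisfying (A1) and (A2), with a handicap satisfying (1). Fix $\varepsilon\in(0,1)$ and $\rho\in(\kappa,1)$, and put*

$$\delta=\min\Big\{\frac\varepsilon8,\ \frac{\rho-\kappa}{36b^8}\Big\},\qquad \Lambda=C\ln\frac{b}{\varepsilon(\rho-\kappa)(1-\rho)},$$

*where $C$ is a sufficiently large absolute constant. Given a $\delta$-consistent evaluation $H$, Max has*

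*(a) a randomized strategy with lookahead at most $\dfrac{\ln\ln(3D)+\Lambda}{\ln(1/\rho)}$, and*

*(b) a deterministic strategy with lookahead at most $\dfrac{\ln D+\Lambda}{\ln(1/\rho)}$,*

*each with expected payoff at least $\operatorname{mean}(H_{\rm root})-\varepsilon$ against every opponent. For $H=F$ this bound is $\mathbb EU-\varepsilon$.*

The tolerance $\delta$ does not depend on $D$, so local errors in the evaluation do not accumulate. In particular, suppose an evaluation satisfies $|H_v-F_v|\le\gamma=\delta/(2b^4)$ everywhere. Replacing the at most $b^4$ draws one at a time gives $\bar H_v\le F_v+b^4\gamma\le H_v+\delta$. The theorem then guarantees $\mathbb EU-\varepsilon-\gamma$.

Sections 3 and 4 prove the theorem. Throughout, $\lambda=(\rho-\kappa)/2$, so $0<\lambda<1/2$.

## 3 The effect of searching deeper

### 3.1 The backing-up rule

The rule modifies ordinary propagation of distributions in two ways.

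First, Max imagines that some of her moves are missing. At a max node $v$, let $S_v$ be the set of all successors with probability $\omega=(\rho-\kappa)/(1-\kappa)$. Otherwise let it be a subset drawn according to the handicap. Each successor belongs to $S_v$ with probability at most

$$\omega+(1-\omega)\kappa=\rho.\tag{2}$$

This will prevent her from relying on any single distant node.

Second, she disregards outcomes that are too unlikely. The *trimming* operator $T$ moves the top $\delta$ of a distribution's mass to zero:

$$TG(t)=\min\{1,G(t)+\delta\}\ \ (t\ge0),\qquad TG(t)=0\ \ (t<0).$$

Define the *score* $G_v^i$ of a max node $v$ at search depth $i$ as follows. Put $G^0_v=T^2H_v$. At a leaf, put $G_v^i=G_v^0$ for every $i$. At any other max node, fix the types in the tree and give each max node $w$ one round below $v$ an independent draw from $TG_w^i$. Back these numbers up by expectiminimax, allowing only the moves in an independent $S_v$. The distribution of the result is $G_v^{i+1}$.

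Thus $G_v^i$ is determined by the types within $i$ rounds below $v$.

### 3.2 Expanding one frontier node

The imagined handicap is milder than the real one, so expanding a node tends to improve its score. The first lemma shows that the improvement pays for both the trimming and the fluctuations.

**Lemma 1.** *For every max node $v$ and every $t$, given the type of $v$,*

$$\mathbb E\exp\big(\lambda(G_v^1(t)-G_v^0(t))\big)\le1.$$

*Proof.* Write $g=G_v^0(t)$. The claim is trivial if $v$ is a leaf, if $t<0$, or if $g=1$, so exclude these cases.

For a node in the round below $v$, let $A$ be the distribution of its backed-up number, given its type, when the bottom draws come from $H_w$. Let $A'$ be the same when they come from $TG^0_w=T^3H_w$. At the bottom, $A'\le A+3\delta$. We follow this error up the round.

Let $\Phi:[0,1]\to[0,1]$ be concave and nondecreasing, with $\Phi(x)\ge x$. By Jensen's inequality, a bound $A'\le\Phi(A)$ survives averaging over the type of a node. Moreover, if $X,X'$ have distributions $A,A'$, if $Z$ is independent of them, and if $p>0$, then for every $s$

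$$\Pr(pX'+Z\le s)=\mathbb E\,A'\Big(\frac{s-Z}p\Big)\le\Phi\big(\Pr(pX+Z\le s)\big).$$

Replacing the successors of a chance node one at a time, we see that a bound $\Phi$ for each successor gives the $b$-fold iterate of $\Phi$ as a bound for the node.

*Lower chance layer.* Taking $\Phi(x)=\min\{1,x+3\delta\}$ gives $A'\le A+3b\delta$.

*Min layer.* Suppose there are $m\ge2$ successors, whose common distribution, averaged over types, is $a$. Then $A=1-(1-a)^m$. This is increasing and concave in $a$, and $m-1\ge m/2$. Hence

$$A'\le A+3b\delta\,m(1-a)^{m-1}\le A+3b^2\delta\sqrt{1-A}.$$

*Upper chance layer.* Put $\Phi_s(x)=\min\{1,x+s\sqrt{1-x}\}$. This function is concave and attains its maximum at $x=1$, so it is nondecreasing. Also $\Phi_s\circ\Phi_{s'}\le\Phi_{s+s'}$. Let $y$ and $y'$ be $A(t)$ and $A'(t)$ for a successor of $v$, averaged over its type. We obtain

$$y'\le y+3b^3\delta\sqrt{1-y}.\tag{3}$$

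*The node $v$.* Write $n=n_v$, $K=K_v$ and

$$Q(x)=\omega x^n+(1-\omega)\mathbb Ex^K,\qquad c=\bar H_v(t)=\mathbb Ey^K,\qquad z=1-c.$$

The mean of the new score is $u=\mathbb EG^1_v(t)=Q(y')$. Note that $y^n\le c\le y$.

Both $y^K$ and $1-y^{n-K}$ are nonincreasing in $K$, so their covariance is nonnegative. Also $1-y^i\ge(i/n)(1-y^n)$ for $0\le i\le n$. Therefore

$$c-y^n=\mathbb E\big[y^K(1-y^{n-K})\big]\ge c(1-\kappa)(1-y^n)\ge(1-\kappa)cz,$$

and so

$$Q(y)=c-\omega(c-y^n)\le c(1-2\lambda z).\tag{4}$$

For $2\le i\le b$ we have $ix^{i-1}\le b\sqrt{x^i}$. Jensen's inequality then gives $Q'(x)\le\Pr(K=1)+b\sqrt{Q(x)}$. Since $Q$ is convex, $Q(y')\le Q(y)+Q'(y')(y'-y)$. Using (1), (3), (4) and $1-y\le z$,

$$u\le c(1-2\lambda z)+\frac\delta8+3b^4\delta\sqrt{uz}.$$

The last term is at most $\lambda uz+9b^8\delta^2/(4\lambda)$, which is at most $\lambda uz+\delta/8$ by the choice of $\delta$. Thus

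$$u(1-\lambda z)\le c(1-\lambda z)^2+\delta/4.$$

Put $\psi(x)=x-\lambda x(1-x)$. Dividing by $1-\lambda z\ge1/2$ gives $u\le\psi(c)+\delta/2$. Consistency gives $g=H_v(t)+2\delta\ge c+\delta$, and $\psi'\ge1/2$ on $[0,1]$. Hence $u\le\psi(g)$.

Finally,

$$e^{\lambda g}-1=\lambda g\int_0^1e^{\lambda gs}\,ds\ \ge\ g\,e^{-\lambda(1-g)}(e^\lambda-1)\ \ge\ \psi(g)(e^\lambda-1).$$

As $G^1_v(t)\in[0,1]$, convexity gives $\mathbb Ee^{\lambda G_v^1(t)}\le1+(e^\lambda-1)u\le e^{\lambda g}$. ∎

### 3.3 Expanding the whole frontier

Fix a max node $v$, and let $\mathcal F_i$ be the $\sigma$-field generated by its type and the types within $i$ rounds below it. The coefficient in Lemma 1 improves by a factor $1/\rho$ for every round between $v$ and the frontier.

**Lemma 2.** *For all $\ell,j\ge0$ and every $\mathcal F_\ell$-measurable $t$,*

$$\mathbb E\Big[\exp\big(\lambda\rho^{-\ell}(G_v^{\ell+j}(t)-G_v^\ell(t))\big)\ \Big|\ \mathcal F_\ell\Big]\le1.$$

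*Proof.* By successive conditioning, it is enough to show for each $i\ge\ell$ that

$$\mathbb E\Big[\exp\big(\lambda\rho^{-\ell}(G_v^{i+1}(t)-G_v^i(t))\big)\ \Big|\ \mathcal F_i\Big]\le1.\tag{5}$$

If at most $i$ rounds remain below $v$, the two scores coincide. Otherwise they are the same $\mathcal F_i$-measurable function of inputs placed at the max nodes $w$ lying $i$ rounds below $v$. The inputs are $G_w^0$ for one score and $G_w^1$ for the other.

Fix all the inputs, and let $A$ be the one at $w$. I claim there is a nonnegative measure $\nu$, of mass at most $\rho^i$, such that replacing $A$ by any distribution $A'$ changes the output at $t$ by an amount

$$\Delta\le\int(A'-A)\,d\nu.\tag{6}$$

The measure does not depend on $A'$.

To see this, construct such a measure $\nu_s$ for the value at each argument $s$ of each distribution on the path from $w$ to $v$. Start with the unit mass at $s$, and treat each operation as follows.

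- *Trimming.* Keep $\nu_s$ if $s\ge0$ and the original trimmed value at $s$ is below 1. Otherwise the trimmed value cannot increase, so use the zero measure.
- *Min node.* The output at $s$ is affine in the input at $s$, with slope in $[0,1]$. Multiply $\nu_s$ by the slope.
- *Chance node.* Let $p$ be the weight of the successor on the path, and $Z$ the weighted sum of the others. Use the average of the measures $\nu_{(s-Z)/p}$, or zero if $p=0$.
- *Max node.* The output at $s$ is the expectation, over the random set of moves, of the product of their distributions at $s$. It is affine in the input at $s$, with slope in $[0,\rho]$ by (2). Multiply $\nu_s$ by the slope.

The path has $i$ max nodes above $w$, which proves (6).

Now replace the inputs $G^0_w$ by $G^1_w$ one at a time. When it is the turn of $w$, the measure $\nu$ is determined by $\mathcal F_i$ and the rounds below the nodes already treated. By (A1), conditioning on these leaves the law of the round below $w$ as it is given the type of $w$. The measure $\nu'=\rho^{-\ell}\nu$ has mass $|\nu'|\le1$, so (6) and Jensen's inequality give

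$$e^{\lambda\rho^{-\ell}\Delta}\le1-|\nu'|+\int e^{\lambda(G_w^1(s)-G_w^0(s))}\,d\nu'(s).$$

By Lemma 1, the right side has conditional expectation at most 1. Multiplying over the successive replacements proves (5). ∎

The number of frontier nodes does not appear in this bound.

## 4 Obtaining a strategy

### 4.1 Promises

Let $\ell,j\ge1$ be integers, to be chosen below. Give each max node $v$ a *promise* $r_v$, computed from the $\ell$ rounds below it, such that

$$G_v^\ell(r_v)\ge1-\delta,\qquad G_v^\ell(t)<1-\tfrac34\delta\quad\text{for all }t<r_v.\tag{7}$$

The least $t$ with $G_v^\ell(t)\ge1-\delta$ will do. The slack allows approximate computation in section 5. Promises lie in $[0,1]$, and the promise of a leaf is at most its payoff.

At the root, (7) gives $\mathbf 1\{r_{\rm root}\le t\}\le G^\ell_{\rm root}(t)+\delta$. Lemma 2, applied from depth zero, and Jensen's inequality give $\mathbb EG^\ell_{\rm root}(t)\le G^0_{\rm root}(t)\le H_{\rm root}(t)+2\delta$. Integrating over $t\in[0,1]$,

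$$\mathbb E\,r_{\rm root}\ge\operatorname{mean}(H_{\rm root})-3\delta.\tag{8}$$

It remains to show that promises can be kept. Divide the game into *blocks* of $j$ rounds, the last possibly shorter. A *block node* is a nonterminal max node at which a block begins.

At a block node $v$, let $S$ be a family of independent sets $S_x$, one for each max node $x$ at which Max might move during the block. Let $R_v(S)$ be the expectiminimax value of the block when Max is restricted to $S$ and each node $w$ at its end pays $r_w$. With the tree fixed, call $v$ *bad* if

$$\Pr\nolimits_S\big(R_v(S)\ge r_v\big)<\delta/4.$$

**Lemma 3.** *Given its type, a block node is bad with probability at most*

$$f=\exp\big(-\tfrac12\lambda\delta\rho^{-\ell}\big).$$

*Proof.* The score $G_v^{\ell+j}$ is obtained by backing up draws from $TG_w^\ell$ through the block, with random sets of moves and further trimming. By (7), a draw from $TG_w^\ell$ is at most $r_w$. All the backups are monotone, and trimming only moves mass downwards. Hence

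$$\Pr\nolimits_S(R_v(S)\le t)\le G_v^{\ell+j}(t)\quad\text{for all }t.$$

Put $t_i=r_v-1/i$, which is $\mathcal F_\ell$-measurable. If $v$ is bad, then $G_v^{\ell+j}(t_i)>1-\delta/4$ for all large $i$. By (7), this implies $G_v^{\ell+j}(t_i)-G_v^\ell(t_i)>\delta/2$. For each $i$ the latter event has probability at most $f$, by Lemma 2 and Markov's inequality. Fatou's lemma completes the proof. ∎

### 4.2 A deterministic player

Take $j=1$, and let $\ell$ be the least integer with

$$\rho^{-\ell}\ge\frac{2\,(4D\ln b+\ln(2/\varepsilon))}{\lambda\delta}.$$

In each round Max computes the promises one round ahead, backs them up by ordinary expectiminimax, and takes a best move.

There are at most $b^{4D}$ block nodes. By Lemma 3, with probability at least $1-\varepsilon/2$ none is bad. In that case, at every nonterminal max node $v$, some restricted one-round game has value at least $r_v$, and hence so does the unrestricted one. Against any opponent, the promise of the current position is then a submartingale, and the expected payoff is at least $r_{\rm root}$.

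With (8), the total loss is at most $3\delta+\varepsilon/2\le\varepsilon$. The lookahead $\ell+1$ satisfies the bound in Theorem 1(b).

### 4.3 A randomized player

With a shorter lookahead the tree may contain many bad nodes. Randomization prevents the opponent from steering towards them. Put

$$j=\Big\lceil\frac{\ln(8/\delta)}{\ln(1/\rho)}\Big\rceil,\qquad h=\Big\lceil\log_2\frac{8D}\varepsilon\Big\rceil,\qquad J=\Big\lceil\frac4\delta\ln\frac{8D}\varepsilon\Big\rceil,\qquad N=b^{4jh}.$$

Let $\ell$ be the least integer with $\rho^{-\ell}\ge32jh\ln b/(\lambda\delta)$. Then $f\le N^{-4}$.

At a block node $v$, Max draws independent families $S$ until one satisfies $R_v(S)\ge r_v$. She accepts that family and plays optimally in the corresponding restricted block. If $J$ draws all fail, she *gives up* and plays arbitrarily from then on.

Two bounds hold at a block node that is not bad.

- She gives up with probability at most $(1-\delta/4)^J\le\varepsilon/(8D)$.
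- For a specified node $j$ rounds below, the probability that she accepts a family containing all her moves on the path to it is at most $1/2$. Indeed, each draw contains those moves with probability at most $\rho^j\le\delta/8$, and the expected number of draws is at most $4/\delta$.

For the analysis only, group the blocks into *stages* of $h$ blocks. A *stage node* is a block node at which a stage begins. Working up from the end of the game, call a stage node *dangerous* if either

1. some block node in its subtree and in its stage, possibly itself, is bad; or
2. at least two of its descendants that begin the next stage are dangerous.

Given its type, a stage node is dangerous with probability at most $2N^{-3}$. To prove this by induction, note that each clause concerns at most $N$ nodes. The subtrees in the second clause are independent given their root types. The probability is therefore at most

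$$Nf+\tfrac12N^2(2N^{-3})^2\le N^{-3}+2N^{-4}\le2N^{-3}.$$

In particular, the root is dangerous with probability at most $\varepsilon/8$.

Fix a tree whose root is not dangerous, and any opponent. A stage that begins at a node which is not dangerous contains no bad block node, and it has at most one dangerous exit. To reach that exit without giving up, Max must accept the path to it in $h$ consecutive blocks. This has probability at most $2^{-h}\le\varepsilon/(8D)$.

There are at most $D$ stages and $D$ blocks. So the probability of reaching a dangerous node before giving up is at most $\varepsilon/8$, and the probability of giving up before reaching one is at most $\varepsilon/8$. Averaged over all trees, Max gives up with probability at most $3\varepsilon/8$.

Regard the promise as zero once she has given up. In a block where she accepts a family, the expected promise at the end is at least the promise at the start. Giving up loses at most 1, and happens at most once. By (8), her expected payoff is at least

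$$\operatorname{mean}(H_{\rm root})-3\delta-3\varepsilon/8\ \ge\ \operatorname{mean}(H_{\rm root})-\varepsilon.$$

Her lookahead is

$$\ell+j\le2+\frac{\ln(8/\delta)+\ln\big(32jh\ln b/(\lambda\delta)\big)}{\ln(1/\rho)}.$$

Here $j\le1+\ln(8/\delta)/(1-\rho)$ and $h=O(\varepsilon^{-1}\ln(3D))$. The additive 2 can be absorbed into $\Lambda$ because $\ln(1/\rho)\le\ln(1/(\rho-\kappa))$. This proves Theorem 1(a). ∎

## 5 Implementation

At the start of each block, the randomized player does the following.

1. Generate the next $L=\ell+j$ rounds and apply $H$ to the frontier.
2. Compute the promises at the end of the block. The current promise is known from the previous block, or is computed directly at the root.
3. Draw restricted sets of moves until one keeps the current promise, making at most $J$ attempts, and play accordingly.

She needs $H$, the handicap and the rules of the game. She never uses $q$ itself. Her search tree has at most $2b^{4L}$ nodes, which is $(\log D)^{O(1)}$ for fixed $b,\kappa,\rho,\varepsilon$.

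The arithmetic has a bound of the same form if each $H_v$ is supplied as a list of $(\log D)^{O(1)}$ atoms. The only concern is that repeated convolution at chance nodes can produce long lists. To avoid this, round the cumulative distribution at every node upwards to a multiple of $\tau=1/\lceil8b^{4L}/\delta\rceil$. Each list then has at most $1/\tau$ atoms.

Every backup is monotone, and is 1-Lipschitz in each input for the supremum norm. The computed score $\tilde G$ therefore satisfies $G_v^\ell\le\tilde G\le G_v^\ell+\delta/4$. The least $t$ with $\tilde G(t)\ge1-3\delta/4$ satisfies (7).

## 6 Performance

### 6.1 Lower bounds

Table 1 compares Theorem 1 with the lower bounds proved next, for the benchmark that uses $k$ of $n$ moves. Any fixed $\rho\in(k/n,1)$ is allowed, so the ratio of the leading constants in the first two rows can be made to approach 1 as $n/k$ grows.

| resource | sufficient under Theorem 1 | necessary in some game |
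|---|---|---|
| lookahead, randomized | $\ln\ln D/\ln(1/\rho)+O(1)$ | $\ln\ln D/\ln(4n/k)-4$ |
| lookahead, deterministic | $\ln D/\ln(1/\rho)+O(1)$ | $\ln D/\ln(4n/k)-4$ |
| nodes per move | $(\log D)^{O(1)}$ | $\Omega(\log D)$ |

Table 1: The cost of matching the benchmark

**Theorem 2.** *Fix $2\le k<n$ and put $\mu=4n/k$. There are win/loss games without chance, satisfying (A1) and (A2), with $n$ moves for Max and two for Min, in which the benchmark with $k$ moves wins with probability at least $0.9$ for every $D$. In each case below, a suitable opponent holds Max's winning probability to $o(1)$ as $D\to\infty$.*

*(a) Max is randomized, with lookahead $L\le\ln\ln D/\ln\mu-4$.*

*(b) Max is deterministic, with lookahead $L\le\ln D/\ln\mu-4$.*

*(c) Max generates at most $M\le\ln D/(16\mu)$ nodes per round, each a successor of a node already generated. She may select them in any way and remember them all, and nodes on the line of play are generated free.*

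*Proof.* Each node is visibly *live* or *dead*. The root is live, and all successors of a dead node are dead. Both successors of a live min node are live. Each successor of a live max node is dead independently with probability $e^{-4/k}$. Max wins at live leaves.

Suppose the benchmark loses from a live max node of the next round with probability at most $0.1$. Then from one in the current round she loses with probability at most

$$(0.19+0.81e^{-4/k})^k\le(0.19+0.81e^{-2})^2<0.1,$$

by monotonicity of power means. This proves the first assertion by induction.

In the full game, a live max node has at most $\mu$ live successors on average, and has none with probability $e^{-\mu}$.

For a max node $v$ with more than $L$ rounds remaining, consider the live max nodes $L$ rounds below it that can be reached when Min always takes his first move. Let $Z_v$ be their number, so that $\mathbb EZ_v\le\mu^L$ given the type of $v$. Call $v$ *light* if $Z_v\le e\mu^{L+1}$, and *heavy* otherwise. Call $v$ a *trap* if none of these $Z_v$ nodes has a live successor. From a trap, Min forces a dead node within $L+1$ rounds.

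Given all types down to the max nodes of round $i+L$, the light nodes of round $i$ are traps independently, each with probability at least

$$\pi=\exp(-e\mu^{L+2}).$$

Min can also steer to light nodes. Let $p_s$ be the probability that, from a live max node, Max can force the position $s$ rounds later to be heavy. Markov's inequality gives $p_0\le1/(e\mu)$. She needs a live successor from which both replies allow this, so $p_{s+1}\le\mu p_s^2$. Hence $\mu p_s\le e^{-2^s}$.

Take $s=\lceil2\log_2D\rceil$. Outside an event of probability at most $(2n)^De^{-D^2}=o(1)$, Min can reach a light node in exactly $s$ rounds from every max node with more than $s+L$ rounds remaining. To do so he consults only the next $s+L$ rounds.

(a) Divide the game into phases of $s+L+1$ rounds. In each phase Min steers for $s$ rounds and then takes his first move $L+1$ times. For a phase beginning in round $i$, the node reached by steering is determined by Max's coins and the types down to the max nodes of round $i+s+L$. These also determine the outcomes of earlier phases. Conditionally on them, the node is a trap with probability at least $\pi$ if it is light. Max therefore wins with probability at most

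$$o(1)+(1-\pi)^{\lfloor D/(s+L+1)\rfloor}.$$

Since $\mu>4$, the bound on $L$ gives $\pi\ge D^{-e/16}$, and the expression tends to zero.

(b) Min can play the first $i=\lfloor D/2\rfloor$ rounds in $2^i$ ways, and then steer for $s$ rounds. Against a deterministic Max this gives $2^i$ distinct nodes, all determined by the types down to the max nodes of round $i+s+L$. If any is a trap, Min can see this and choose that line. Max wins with probability at most $o(1)+(1-\pi)^{2^i}$. Here $\pi\ge e^{-eD/16}$ and $e/16<(\ln2)/2$, so this tends to zero.

(c) Let Min play uniformly at random. Let $X_i$ be the number of generated nodes strictly below the current position at the start of round $i$. Then $X_i\le MD$ and

$$\mathbb E[X_{i+1}\mid\text{past}]\le(X_i+M)/2.$$

Thus, from any history, the count $s$ rounds later is at most $4M$ with probability at least $1/2$.

When that happens, the current subtree has at most $4M+1$ generated nodes. Consider the event that in this subtree every ungenerated successor of a generated max node is dead, and every ungenerated successor of a generated min node has only dead successors. Its conditional probability is at least $e^{-2\mu(4M+1)}$. On this event every line is dead within $2M+1$ rounds.

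Using phases of $s+2M+1$ rounds, Max wins with probability at most

$$\big(1-\tfrac12e^{-2\mu}D^{-1/2}\big)^{\lfloor D/(s+2M+1)\rfloor}=o(1).\qquad∎$$

### 6.2 Comparison with an unhandicapped player

In a finely balanced game, even a small handicap can change the value considerably. After a random perturbation of the game, however, Theorem 1 applies on average to the true value.

Given a game $\Gamma$, form $\Gamma_\theta$ by replacing each successor of each max node, independently with probability $\theta$, by a position in which all payoffs are visibly zero. Let $V(\theta)$ be the expected value of $\Gamma_\theta$ under perfect play, with no handicap.

**Corollary 3.** *Let $\Gamma$ satisfy (A1) and (A2), and fix $\theta_0\in(0,1/2]$ and $\varepsilon\in(0,1)$. For each $\theta\in[0,\theta_0]$ there is a randomized strategy in $\Gamma_\theta$, with lookahead $O_{b,\theta_0,\varepsilon}(\log\log(3D))$, that guarantees expected payoff $V(\theta)-d(\theta)$ against every opponent. Here $d\ge0$, and the average of $d$ over $[0,\theta_0]$ is at most $2\varepsilon$.*

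*Proof.* Put $\sigma=\min\{\varepsilon\theta_0,1/(24b^4)\}$. In $\Gamma_\theta$, use the handicap that removes one of $n$ moves with probability $n\sigma$. It satisfies (1) with $\kappa=1-\sigma$.

For every original type, the handicapped value in $\Gamma_\theta$ stochastically dominates the full value in $\Gamma_{\theta+\sigma}$. This follows by induction from the leaves, and only max nodes need checking. Fix $t\ge0$. Let $a\le a'$ be the probabilities, in these two games, that an unreplaced successor has value at most $t$. Allowing for replacement, the probabilities become

$$y=\theta+(1-\theta)a,\qquad y'=\theta+\sigma+(1-\theta-\sigma)a'\ge y+\sigma(1-y).$$

Hence $(y')^n\ge y^n+n\sigma y^{n-1}(1-y)=\mathbb Ey^K$, as required.

Apply Theorem 1(a) with $H=F$ and $\rho=1-\sigma/2$. We may take $d(\theta)=\varepsilon+V(\theta)-V(\theta+\sigma)$. Since $V$ is nonincreasing with values in $[0,1]$, this is nonnegative and has average at most $\varepsilon+\sigma/\theta_0\le2\varepsilon$. ∎

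### 6.3 The assumptions are needed

*Some handicap or perturbation is needed.* Take Pearl's binary tree with uninformative interior nodes and i.i.d. leaves that win with probability $\xi=(\sqrt5-1)/2$. A max node wins with probability $\xi$ and a min node with probability $\xi^2$. With lookahead less than $D$ the first move is blind, so Max falls short of the true value by at least $\xi-\xi^2>0.23$.

*Independence alone is not enough.* Give Max $n$ moves and Min only one. Let interior nodes be uninformative, and let leaves win independently with probability $3k^{-D}$. The benchmark wins with probability at least $1-e^{-3}$. A player with lookahead $L$ chooses her first $D-L$ moves blindly, and wins with probability at most $3n^Lk^{-D}$. The same happens if Min is given a second move that always loses for him. Thus neither part of (A2) can simply be dropped at min nodes.

*The distribution $q$ must be determined by what is seen.* Russell [1990, footnote 1] considers learning its parameters as successors are observed. Theorem 1 does not extend to arbitrary hidden parameters. In the game of Theorem 2, hide the live and dead labels except at the leaves. The benchmark is unchanged, but each of Max's first $D-L$ moves from a live node is fatal with probability $e^{-4/k}$.

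## 7 Conclusions

Russell used conditionally i.i.d. successors to calculate the value of a partially expanded node. With bounded branching, at least two moves at each decision and a sufficiently accurate evaluation, the same assumption limits how much search a whole game requires. A player with doubly logarithmic lookahead can match, to within $\varepsilon$, a perfect player who has a fixed fraction fewer moves. No normality, stationarity or discounting is needed, and the result covers games with chance moves.

The constants are far too large for a practical program, and I have not tested the rule experimentally. The exponent in the cost per move also grows as the handicap shrinks. Theorem 2 shows that selective search cannot reduce this cost below order $\log D$. How far value-of-computation control can reduce the exponent remains open.

## References

[Angel, Ray and Spinka, 2026] O. Angel, G. Ray and Y. Spinka. A noisy min-max game on trees. arXiv:2605.11539.

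[Baum and Smith, 1997] E. B. Baum and W. D. Smith. A Bayesian approach to relevance in game playing. *Artificial Intelligence* 97.

[Bulow and Klemperer, 1996] J. Bulow and P. Klemperer. Auctions versus negotiations. *American Economic Review* 86.

[Delattre and Fournier, 2019] S. Delattre and N. Fournier. On Monte-Carlo tree search for deterministic games with alternate moves and complete information. *ESAIM: Probability and Statistics* 23.

[Devroye and Kamoun, 1996] L. Devroye and O. Kamoun. Random minimax game trees. In *Random Discrete Structures*. Springer.

[Doerr and Lorenz, 2006] B. Doerr and U. Lorenz. Error propagation in game trees. *Mathematical Methods of Operations Research* 64.

[Gács, 1986] P. Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences* 32.

[Karp and Pearl, 1983] R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence* 21.

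[Lanctot et al., 2013] M. Lanctot, A. Saffidine, J. Veness, C. Archibald and M. H. M. Winands. Monte Carlo \*-minimax search. arXiv:1304.6057.

[Martin and Stasiński, 2020] J. B. Martin and R. Stasiński. Minimax functions on Galton–Watson trees. *Combinatorics, Probability and Computing* 29.

[McAllester, 1988] D. A. McAllester. Conspiracy numbers for min-max search. *Artificial Intelligence* 35.

[Nau, 1982] D. S. Nau. An investigation of the causes of pathology in games. *Artificial Intelligence* 19.

[Palay, 1985] A. J. Palay. *Searching with Probabilities*. Pitman.

[Pearl, 1980] J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence* 14.

[Russell, 1990] S. Russell. Fine-grained decision-theoretic search control. *Sixth Conference on Uncertainty in Artificial Intelligence*. arXiv:1304.1133.

[Russell and Wefald, 1989] S. Russell and E. Wefald. On optimal game-tree search using rational meta-reasoning. *Eleventh International Joint Conference on Artificial Intelligence*.

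[Tarsi, 1983] M. Tarsi. Optimal search on some game trees. *Journal of the ACM* 30.
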